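\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator{\KL}{KL}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Cooling Tsallis-INF Gives the Optimal Gap-Dependent Regret\\ for Decoupled Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a decoupled bandit, the learner pays the loss of one arm and observes the loss of another. Known algorithms combine $O(\sqrt{KT})$ adversarial regret with bounded stochastic regret, but the correct dependence on the gaps $\Delta_i$ has not been determined. We approach this problem through a recent observation about greedy alignment: a regularized learner can be left unchanged while a colder version of its policy is evaluated. We explore with ordinary Tsallis-INF and exploit its distribution raised to the power $3/2$. Suppose the best arm is unique and let $S=\sum_{i:\Delta_i>0}1/\Delta_i$. The rule keeps the minimax adversarial rate and has regret $O(S+\sqrt{S\Gamma})$ under the standard self-bounding constraint with slack $\Gamma$. This improves the best previous bound by a factor of up to $\sqrt K$. We prove a matching lower bound for every vector of gaps below a universal constant, even when the learner knows the gaps up to order. For i.i.d.\ losses, we identify a smaller complexity that determines the optimal regret within a factor $O(\log K)$, and we attain this guarantee without giving up robustness.
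\end{abstract}

\section{Introduction}

A radio can sense one channel while it transmits on another. A platform can test one design while it serves another. \citet{avner2012} modeled such systems as \emph{decoupled bandits}. In each round, the learner exploits one of $K$ arms without seeing its loss and explores one arm without paying its loss. Decoupling does not improve the adversarial rate $\Theta(\sqrt{KT})$, but it allows bounded regret when losses are stochastic.

Existing theory obtains both properties with one algorithm. \citet{rouyer2020} prove stochastic regret $O(\sqrt{KS/\Delta_{\min}})$, where $S=\sum_{i:\Delta_i>0}\Delta_i^{-1}$. \citet{jin2023} improve this to $O(\sqrt{KH})$, where $H=\sum_{i:\Delta_i>0}\Delta_i^{-2}$, and cover the more general self-bounding regime. \citet{kim2026} obtain $O(K/\Delta_{\min})$ with a faster algorithm. In each bound, a single close rival of the best arm costs at least $\sqrt K/\Delta_{\min}$, however poor the other arms are. To our knowledge, no lower bound justifies this. The following question therefore remains:
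\emph{for a given vector of gaps, how small can the regret of a decoupled learner be?}

Our starting point is the analysis of greedy RLHF by \citet{kang2026}. There, a regularized soft policy with logarithmic regret keeps collecting the data, and only its temperature-zero selector is scored. Under a margin condition, the cumulative regret of the selector is bounded. The observed and scored actions differ, as they do in a decoupled bandit, but the design runs in the opposite direction. The decoupled algorithms above regularize or perturb the \emph{exploited} distribution and derive a flatter one for exploration. Kang regularizes the \emph{explored} distribution and derives a colder one for evaluation.

We adopt Kang's order. We run Tsallis-INF on the explored arms and cool its distribution by the exponent $3/2$. The cooled distribution turns out to follow a regularized leader whose regularizer is homogeneous of degree one, and this is what removes the factor $\sqrt K$. The proofs differ from Kang's compactness argument, which gives neither explicit gap dependence nor an adversarial guarantee.

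\paragraph{Main contributions.}
Our gap-dependent results assume a unique best arm.
\begin{itemize}[leftmargin=*]
\item \textbf{Sum-of-inverse-gaps regret.} Cooled Tsallis-INF has regret $O(\sqrt{KT})$ in every environment and $O(S+\sqrt{S\Gamma})$ in the self-bounding regime (Theorem~\ref{thm:upper}).
\item \textbf{A matching lower bound for each gap vector.} The second rate is optimal up to a universal constant. It is also optimal for corrupted stochastic losses whenever the corruption budget $\Gamma$ is at least $S$ (Theorem~\ref{thm:lower}).
\item \textbf{The i.i.d.\ case.} An explicit quantity $Q\le S$ bounds the regret of every learner from below. One learner attains $O(\min\{S,Q\log K\})$ and retains the adversarial and corruption guarantees (Theorem~\ref{thm:iid}).
\end{itemize}

\begin{table}[ht]
\centering\small
\caption{\textbf{Regret in decoupled bandits with a unique best arm.} All the upper bounds hold together with $O(\sqrt{KT})$ adversarial regret.}
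\begin{tabular}{@{}lccc@{}}
\toprule
& \citet{jin2023} & \textbf{Upper bound (this work)} & \textbf{Lower bound (this work)}\\
\midrule
Self-bounding & $\sqrt{KH}+\sqrt\Gamma(KH)^{1/4}$ & $S+\sqrt{S\Gamma}$ & $S+\sqrt{S\Gamma}$\\
Corrupted, $\Gamma\ge S$ & $\sqrt{KH}+\sqrt\Gamma(KH)^{1/4}$ & $\sqrt{S\Gamma}$ & $\sqrt{S\Gamma}$\\
I.i.d. & $\sqrt{KH}$ & $\min\{S,Q\log K\}$ & $Q$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:setup} defines the protocol and the learners, Section~\ref{sec:results} states the results, and Section~\ref{sec:examples} evaluates them on examples. Appendix~\ref{app:related} discusses earlier work, and Appendix~\ref{app:proofs} contains the proofs.

\section{Setup and cooled learning}\label{sec:setup}

There are $K\ge2$ arms. In round $t$, the environment fixes a loss vector $\ell_t\in[0,1]^K$. It may use all earlier rounds, but not the learner's random draws in round $t$. The learner chooses arms $A_t$ and $B_t$, pays $\ell_{t,A_t}$, and observes only $\ell_{t,B_t}$. Its pseudo-regret is
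\[
R_T=\max_{i}\EE\sum_{t=1}^T(\ell_{t,A_t}-\ell_{t,i}).
\]
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. Both learners below take only $K$ as input.

\subsection{Soft exploration and cooled exploitation}\label{sec:cooled}

\paragraph{Exploration.}
Set $L_0=0$ and $c_t=2\sqrt{t+K}$. In round $t$, let
\begin{equation}\label{eq:q}
q_{t,i}=\frac{c_t^2}{(L_{t-1,i}-\lambda_t)^2},
\end{equation}
where $\lambda_t<\min_iL_{t-1,i}$ is the unique value for which $\sum_iq_{t,i}=1$. Draw $B_t\sim q_t$ and update
\[
\hat\ell_{t,i}=\frac{\ell_{t,i}\ind{B_t=i}}{q_{t,i}},\qquad L_t=L_{t-1}+\hat\ell_t .
\]
The vector $q_t$ minimizes $\ip{q}{L_{t-1}}-2c_t\sum_i\sqrt{q_i}$ over the simplex. Thus this is the ordinary bandit algorithm Tsallis-INF \citep{audibert2009,zimmert2021}, with the clock in its learning rate shifted by $K$.

\paragraph{Exploitation.}
Draw $A_t\sim p_t$, where
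\begin{equation}\label{eq:p}
p_{t,i}=\frac{q_{t,i}^{3/2}}{\sum_jq_{t,j}^{3/2}} .
\end{equation}
We call the whole rule \emph{cooled Tsallis-INF}.

\subsection{A combined learner for i.i.d.\ losses}\label{sec:combined}

This subsection is used only for Theorem~\ref{thm:iid}.

\paragraph{Tournaments.}
Replace each observed loss by a Bernoulli variable with that mean. A \emph{match of length $N$} takes $N$ fresh samples from each of two arms. The smaller total wins, and a fair coin breaks ties, including when $N=0$. Let $s_0$ be the least power of two with $s_0\ge16K$, and let $J=\log_2s_0$. A \emph{tournament with budget $n$} starts with $s_0$ entrants drawn independently and uniformly from the arms. While $s\ge2$ entrants remain, they play matches of length $\lfloor n/(Js)\rfloor$ in a fixed bracket, and the winners advance. This takes at most $n$ samples.

\paragraph{The incumbent.}
Start with any arm as the incumbent. In epoch $k=1,2,\ldots$, run a tournament with budget $2^k$. Its winner then plays the incumbent in a match of length $2^k$, and the winner of that match is the next incumbent.

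\paragraph{The referee.}
In round $t$, let $I_t^1$ be the incumbent and let $I_t^2$ be the arm proposed for exploitation by cooled Tsallis-INF. If they agree, exploit that arm. Otherwise, a two-armed copy of cooled Tsallis-INF, the \emph{referee}, chooses between them. The referee is run only in rounds of disagreement.

An independent uniform label $o_t\in\{1,2,3\}$ gives the observation to the incumbent procedure, the $K$-armed learner or the referee, respectively. The incumbent procedure advances only when $o_t=1$. The other two are run on the loss vectors $\ind{o_t=2}\ell_t$ and $\ind{o_t=3}(\ell_{t,I_t^1},\ell_{t,I_t^2})$. At most one observation is therefore needed in each round.

\section{Gap-dependent regret analysis of decoupled bandits}\label{sec:results}

\subsection{Complexity measures}

A \emph{gap vector} has one zero entry and all other entries in $(0,1]$. For the analysis we number the arms so that $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$. The learner does not know this order. Define
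\[
S=\sum_{i\ge2}\frac1{\Delta_i},\qquad H=\sum_{i\ge2}\frac1{\Delta_i^2},\qquad m(\eps)=|\{i:\Delta_i\le\eps\}|,
\]
\[
V(\eps)=\frac1{m(\eps)}\sum_{i:\Delta_i>\eps}\frac1{\Delta_i^2},\qquad Q=\int_0^\infty V(\eps)\,d\eps .
\]
We have $V=H$ on $[0,\Delta_2)$ and $m\ge1$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:order}
1/\Delta_2\le\Delta_2H\le Q\le S\le\sqrt{KH}.
\end{equation}
Also $1\le\sqrt H\le S$ and $K\le2S$.

\subsection{Environment classes}

For a gap vector $\Delta$ and a number $\Gamma\ge0$, we consider two standard conditions \citep{zimmert2021,jin2023}.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item\label{C1} \textbf{Self-bounding constraint.} The learner and the environment satisfy $R_T\ge\EE\sum_{t\le T}\Delta_{A_t}-\Gamma$.
\item\label{C2} \textbf{Corrupted stochastic losses.} There are i.i.d.\ vectors $\ell'_t\in[0,1]^K$ whose means have gap vector $\Delta$, and $\EE\sum_{t\le T}\|\ell_t-\ell'_t\|_\infty\le\Gamma$. Each $\ell_t'$ is independent of the past and of the learner's draws in round $t$.
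\end{enumerate}
Condition~\ref{C2} implies \ref{C1} with $2\Gamma$ in place of $\Gamma$. The case $\Gamma=0$ of \ref{C2} is the i.i.d.\ model. Condition~\ref{C1} with $\Gamma=0$ also covers means that drift while their gaps stay fixed \citep{wei2018}.

\subsection{Bounded regret of the cooled policy}

For a probability vector $p$, put $\psi(p)=\big(\sum_ip_i^{2/3}\big)^{3/2}-1$. This quantity lies in $[0,\sqrt K-1]$ and vanishes exactly at point masses.

\begin{lemma}[Regret in terms of the cooled policy]\label{lem:ftrl}
In every environment, cooled Tsallis-INF satisfies, for every arm $i$,
\[
\EE\sum_{t\le T}\big(\ip{p_t}{\ell_t}-\ell_{t,i}\big)\le2K+420\,\EE\sum_{t\le T}\frac{\psi(p_t)}{\sqrt t}.
\]
The same holds if the rule is run only in selected rounds, provided each selection precedes the rule's draws in that round. The sums then range over the selected rounds, and $t$ counts those rounds.
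\end{lemma}

\begin{lemma}[Comparison with the gaps]\label{lem:self}
For every gap vector $\Delta$, every $\alpha\ge1$ and all probability vectors $p_1,\ldots,p_T$,
\[
\alpha\sum_{t\le T}\frac{\psi(p_t)}{\sqrt t}\le\frac12\sum_{t\le T}\ip{p_t}{\Delta}+34\alpha^2S .
\]
\end{lemma}

\begin{theorem}[Sum-of-inverse-gaps regret]\label{thm:upper}
For every $T$, cooled Tsallis-INF has $R_T\lesssim\sqrt{KT}$ in every environment. Under \ref{C1},
\[
R_T\lesssim S+\sqrt{S\Gamma}.
\]
\end{theorem}

\subsection{Optimality for each gap vector}

The learner in the next theorem may know $\Gamma$, $T$ and the sorted vector $\Delta$. Only the assignment of gaps to arms is hidden.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix a gap vector $\Delta$ and a learner.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\Delta_K\le1/4$, $\Gamma\ge S$ and $T\ge\Gamma/\Delta_2$. Some environment satisfies \ref{C2} for a permutation of $\Delta$ and forces $R_T\ge\sqrt{S\Gamma}/1200$.
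\item Suppose $\Delta_K\le10^{-4}$, $\Gamma\ge0$ and $T\ge(S+\Gamma)/\Delta_2$. Some environment satisfies \ref{C1} for a permutation of $\Delta$ and forces $R_T\gtrsim S+\sqrt{S\Gamma}$.
\end{enumerate}
\end{theorem}

The environment is adaptive and works in stages. A stage makes the best $k$ arms look almost equal and gives the better half of them a small advantage. It withdraws an arm's advantage as soon as the learner has weak evidence about it. The learner cannot reliably exploit the advantage, although the best arm usually keeps it. The stage reveals nothing about the order within the better half, so it can be repeated with $k/2$ arms. The costs of all the stages add up, which produces the full sum $S$.

\subsection{A smaller complexity for i.i.d.\ losses}

An i.i.d.\ environment cannot withdraw an advantage. If many arms are nearly optimal, the learner can find one early and exploit it while the search continues.

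\begin{lemma}[Time spent on a poor incumbent]\label{lem:incumbent}
Suppose the losses are i.i.d., and let $\eps\in(0,1]$. The expected number of samples that the incumbent procedure takes while its incumbent has gap above $3\eps$ is $\lesssim(\eps^{-2}+V(\eps))\log K$.
\end{lemma}

\begin{theorem}[Instance complexity for i.i.d.\ losses]\label{thm:iid}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The combined learner has $R_T\lesssim\sqrt{KT}$ in every environment and $R_T\lesssim S+\sqrt{S\Gamma}$ under \ref{C2}. For i.i.d.\ losses,
\[
\sup_TR_T\lesssim\min\{S,\ Q\log K\}.
\]
\item Suppose $\Delta_K\le1/4$. Every learner, even one that knows the sorted vector $\Delta$, has $\sup_TR_T\gtrsim Q$ on some permutation of the Bernoulli instance with means $1/2+\Delta_i$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

The following orders are computed from the definitions, for large $K$ and $r=\lceil K^{1/3}\rceil$.
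\begin{center}\small
\begin{tabular}{@{}llccc@{}}
\toprule
Instance & Positive gaps & $\sqrt{KH}$ & $S$ & $Q$\\
\midrule
One close rival & $\Delta_2=1/K$, all others $1/4$ & $K^{3/2}$ & $K$ & $K$\\
Evenly spaced arms & $\Delta_i=(i-1)/(4K)$ & $K^{3/2}$ & $K\log K$ & $K$\\
A nearly optimal group & $\Delta_2=\dots=\Delta_r=1/(4r)$, all others $1/4$ & $K$ & $K$ & $K^{2/3}$\\
\bottomrule
\end{tabular}
\end{center}
In the first row, Theorem~\ref{thm:upper} gains a factor $\sqrt K$ and is optimal even for i.i.d.\ losses. In the second, Theorem~\ref{thm:lower} shows that the logarithm in $S$ is a real cost under corruption. In the third, the i.i.d.\ problem is polynomially easier than any analysis based only on \ref{C1} can show.

\section{Conclusion}

An ordinary bandit algorithm already collects the data that a decoupled learner needs. Cooling its policy gives regret of order $S+\sqrt{S\Gamma}$, which settles the gap dependence in the self-bounding regime with a unique best arm. Three limitations remain. Our bounds for i.i.d.\ losses differ by a factor of up to $\log K$. We do not determine the optimal regret under \ref{C2} for $0<\Gamma<S$. Finally, unlike \citet{jin2023}, we do not treat multiple optimal arms.

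\subsection*{AI use statement}
An AI system produced the results and the text. The proofs have not been formally verified, and no simulations were run.

\appendix

\section{Related works}\label{app:related}

\paragraph{Decoupled bandits.}
The closest results are those of \citet{rouyer2020} and \citet{jin2023}. The relation $q\propto p^{2/3}$ between exploration and exploitation is due to the former. Both papers compute $p$ with the separable regularizer $-\sum_ip_i^{2/3}$, weighted by a factor of order $K^{1/6}\sqrt t$. Normalizing $q$ first, as in \eqref{eq:q}, replaces this by the nonseparable regularizer $-c_t\psi$.

\paragraph{Evaluating a colder policy.}
We take from \citet{kang2026} the idea of keeping a regularized on-policy learner and scoring a colder readout of it. The self-bounding method comes from \citet{wei2018} and \citet{zimmert2021}. Our potential is the normalizing constant of the forecaster of \citet{audibert2009}. Implicit potentials of this kind also occur as cost functions of market makers \citep{chen2007}.

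\paragraph{Lower bounds for robust learners.}
\citet{ito2021} proves that a square-root dependence on corruption is necessary for experts and ordinary bandits, in terms of $K$ and the minimum gap. \citet{abbasi2018} show that adversarial robustness changes the complexity of best-arm identification. \citet{auer2016} use an adversary that reacts to the learner's exploration. Our construction applies such a reaction arm by arm, within nested sets, to obtain a bound for each gap vector.

\paragraph{Finding a good arm.}
The quantity $V(\eps)$ is the leading term in a lower bound of \citet{katz2020} for finding an $\eps$-good arm. Theorem~\ref{thm:iid}(b) integrates a fixed-time version of their bound, which we prove by the arm-swapping idea of \citet{simchowitz2017}. \citet{zhao2023} give closely related upper bounds, with polylogarithmic factors, for sequential halving \citep{karnin2013} and a subsampled variant. Knockout tournaments with growing match lengths go back to \citet{feige1994}. Combining a safe learner with an opportunistic one is an established idea \citep{sani2014,dann2023}.

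\section{Proofs for Section~\ref{sec:results}}\label{app:proofs}

\subsection{The potential of the cooled policy}

For $p\ge0$ and $x>0$, H\"older's inequality applied to $p_i^{2/3}=(p_ix_i)^{2/3}(x_i^{-2})^{1/3}$ gives
\begin{equation}\label{eq:holder}
\Big(\sum_ip_i^{2/3}\Big)^{3/2}\le\ip px\Big(\sum_ix_i^{-2}\Big)^{1/2},
\end{equation}
with equality when $p_i\propto x_i^{-3}$. For $c\ge0$, define $\Phi_c(L)=\min_p\{\ip pL-c\psi(p)\}$, where $p$ ranges over the simplex.

\begin{lemma}[Cooling is regularization by $\psi$]\label{lem:potential}
Let $c>0$, and let $\lambda<\min_iL_i$ be such that the numbers $q_i=c^2/(L_i-\lambda)^2$ sum to one. Put $Z=\sum_iq_i^{3/2}$ and $p_i=q_i^{3/2}/Z$. Then $\Phi_c(L)=\lambda+c$, the minimum is attained at $p$, and $\psi(p)=(1-Z)/Z$.
\end{lemma}

\begin{proof}
Take $x_i=L_i-\lambda$ in \eqref{eq:holder}. Since $\sum_ix_i^{-2}=c^{-2}$, every probability vector $p'$ satisfies $\ip{p'}L-\lambda\ge c(\psi(p')+1)$, with equality at $p$. Finally, $\sum_ip_i^{2/3}=Z^{-2/3}$.
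\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ftrl}]
Set $c_0=0$ and write $\Phi_t=\Phi_{c_t}$. Then $\Phi_0(L_0)=0$ and $\Phi_T(L_T)\le L_{T,i}$. Using $p_t$ as a competitor in $\Phi_{t-1}(L_{t-1})$ gives
$\Phi_{t-1}(L_{t-1})-\Phi_t(L_{t-1})\le(c_t-c_{t-1})\psi(p_t)$.
Let $d_t=\Phi_t(L_t)-\Phi_t(L_{t-1})$. Telescoping yields, on every sample path,
\begin{equation}\label{eq:telescope}
\sum_{t\le T}\big(\ip{p_t}{\hat\ell_t}-\hat\ell_{t,i}\big)
\le\sum_{t\le T}\big(\ip{p_t}{\hat\ell_t}-d_t\big)+\sum_{t\le T}(c_t-c_{t-1})\psi(p_t).
\end{equation}
Here $c_1\psi(p_1)=2\sqrt{K+1}(\sqrt K-1)\le2K$, and $c_t-c_{t-1}\le1/\sqrt t$ for $t\ge2$.

To bound the first sum on the right, fix a round and drop its index. Condition on the past and on the loss vector. Suppose arm $b$ is explored, and put $z=\ell_b/q_b$. Monotonicity of $\Phi_c$ and the competitor $p$ give
\[
0\le d\le p_bz\le\sqrt{q_b}/Z\le\sqrt K,
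\]
where we used $Z\ge K^{-1/2}$. Let $x_j=c/\sqrt{q_j}$ and $u_j=(\hat\ell_j-d)/x_j$. Since $x_j\ge2\sqrt K$, we have $u_j\ge-1/2$. By Lemma~\ref{lem:potential}, $d$ is the change in the normalizing constant at fixed $c$. Hence
\begin{equation}\label{eq:normal}
\sum_jq_j(1+u_j)^{-2}=1 .
\end{equation}
For $u\ge-1/2$, we have $(1+u)^{-2}-1+2u=u^2(3+2u)/(1+u)^2\le8u^2$. Thus \eqref{eq:normal} implies $\sum_jq_ju_j\le4\sum_jq_ju_j^2$. Substituting $q_j/x_j=Zp_j/c$ and $q_j/x_j^2=q_j^2/c^2$ gives
\begin{equation}\label{eq:stab}
\ip p{\hat\ell}-d\le\frac{4Y_b}{cZ},\qquad
Y_b=q_b^2(z-d)^2+d^2\sum_{j\ne b}q_j^2 .
\end{equation}
Because $\sum_jq_j^2\le Z$, we have $Y_b\le1+q_b/Z$, and so $\sum_bq_bY_b\le2$.

Let $k$ maximize $q_k$. We claim that
\begin{equation}\label{eq:Y}
\sum_bq_bY_b\le104(1-q_k).
\end{equation}
This is immediate if $q_k\le1/2$. Otherwise $Z\ge q_k^{3/2}>1/3$, so $Y_b\le4$ and the terms with $b\ne k$ contribute at most $4(1-q_k)$. For $b=k$, we have $d\le z\le2$ and $u_k\in[0,1]$. We use the chord bounds $1-(1+u)^{-2}\ge3u/4$ on $[0,1]$ and $(1+u)^{-2}-1\le6|u|$ on $[-1/2,0]$. With \eqref{eq:normal}, they give
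\[
\frac{z-d}{4c}\le\frac34q_ku_k\le6\sum_{j\ne k}q_j|u_j|\le\frac{12(1-q_k)}c .
\]
Hence $(z-d)^2\le2(z-d)\le96(1-q_k)$ and $Y_k\le100(1-q_k)$. This proves \eqref{eq:Y}.

Since $Z\le\sqrt{q_k}$, we have $1-q_k\le2(1-Z)$. By \eqref{eq:stab}, \eqref{eq:Y} and Lemma~\ref{lem:potential}, the conditional expectation of $\ip p{\hat\ell}-d$ is at most $832\psi(p)/c\le416\psi(p)/\sqrt t$. The estimate $\hat\ell$ is conditionally unbiased, so taking expectations in \eqref{eq:telescope} proves the bound.

If rounds are skipped, \eqref{eq:telescope} still holds pathwise. The indicator that a round is selected is known before the explored arm is drawn, so the conditional expectations above are unchanged.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:self}]
Write $r_t=\ip{p_t}\Delta$ and $t_0=\lceil36\alpha^2H\rceil$, so that $\sqrt{t_0}\le7\alpha S$.

For $t\le t_0$, let $\eps_t>0$ solve $\sum_{i=1}^K(\Delta_i+\eps_t)^{-2}=t/(4\alpha^2)$. A solution exists because $\Delta_1=0$. Inequality \eqref{eq:holder} with $x_i=\Delta_i+\eps_t$ gives $\alpha\psi(p_t)/\sqrt t\le(r_t+\eps_t)/2$. For each $\eps>0$, count the rounds with $\eps_t>\eps$ and integrate:
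\[
\sum_{t\le t_0}\eps_t
\le\int_0^\infty\Big[\min\{t_0,4\alpha^2\eps^{-2}\}+4\alpha^2\sum_{i\ge2}(\Delta_i+\eps)^{-2}\Big]d\eps
=4\alpha\sqrt{t_0}+4\alpha^2S\le32\alpha^2S .
\]

For $t>t_0$, let $u=\sum_{i\ge2}p_{t,i}^{2/3}$. Applying \eqref{eq:holder} to the arms $i\ge2$ gives $u^{3/2}\le r_t\sqrt H$. Also $\psi(p_t)\le(1+u)^{3/2}-1\le\frac32(u+u^{3/2})$. With $v_t=\frac32\alpha H^{1/3}t^{-1/2}$, it follows that
\[
\frac{\alpha\psi(p_t)}{\sqrt t}\le\frac{r_t}4+v_tr_t^{2/3}\le\frac{r_t}2+16v_t^3 .
\]
The last step separates the cases $r_t^{1/3}\ge4v_t$ and $r_t^{1/3}<4v_t$. Finally, $\sum_{t>t_0}16v_t^3\le108\alpha^3H/\sqrt{t_0}\le18\alpha^2S$. Adding the two ranges gives the constant $16+18=34$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:ftrl} and $\psi\le\sqrt K$ give $R_T\le\min\{T,\,2K+840\sqrt{KT}\}\lesssim\sqrt{KT}$.

Now assume \ref{C1}. We may suppose $R_T>0$. For $\theta\in(0,1]$, Lemmas~\ref{lem:ftrl} and~\ref{lem:self} with $\alpha=420/\theta$ give
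\[
R_T\le2K+\frac\theta2(R_T+\Gamma)+\frac{34\cdot420^2\,S}\theta .
\]
Since $K\le2S$, this yields $R_T\lesssim\theta\Gamma+S/\theta$. Take $\theta=\sqrt{S/(S+\Gamma)}$.
\end{proof}

\subsection{Proof of the matching lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $k$ range over the powers of two in $[2,K]$, and put $S'=\sum_kk/\Delta_k$. The gaps are sorted, so
\[
\sum_{k\le i\le\min\{2k-1,K\}}\frac1{\Delta_i}\le\frac k{\Delta_k}\le2\sum_{k/2<i\le k}\frac1{\Delta_i}.
\]
Hence $S\le S'\le2S$. Define
\[
\rho=\frac\Gamma{8S}\ge\frac18,\qquad
T_k=\Big\lceil\frac{\rho k}{\Delta_k^2}\Big\rceil\le\frac{2\rho k}{\Delta_k^2},\qquad
\eps_k=\frac1{100}\sqrt{\frac k{T_k}} .
\]
Then $\eps_k\le\min\{\Delta_k,1/100\}$ and $\sum_kT_k\le2\rho S'/\Delta_2\le T$.

\emph{The environment.}
Assign the ranks $1,\ldots,K$ to the arms uniformly at random. The arm of rank $j$ has clean mean $1/2+\Delta_j$. Let $F_k$ be the set of arms of rank at most $k$. The stages run in decreasing order of $k$, and stage $k$ lasts $T_k$ rounds. There is no corruption after the last stage.

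At the start of stage $k$, give each $i\in F_k$ the score $M_i=1$. Call $i$ \emph{exposed} once $|M_i-1|\ge1/4$. When an unexposed arm $i\in F_k$ is explored, divide $M_i$ by $1+2\eps_k$ if the observed loss is $0$, and by $1-2\eps_k$ if it is $1$. Scores do not change otherwise. In each round of the stage, the means are as follows.
\begin{itemize}
\item Unexposed arms of $F_{k/2}$ have mean $1/2-\eps_k$.
\item All other arms of $F_k$ have mean $1/2$.
\item Arms outside $F_k$ keep their clean means.
\end{itemize}

To generate the losses, draw one uniform variable $U_t\in[0,1]$ per round. Each coordinate of $\ell_t$ and of $\ell'_t$ is the indicator that $U_t$ is at most the corresponding mean. In stage $k$, the two vectors can differ only if $U_t\in(1/2-\eps_k,1/2+\Delta_k]$. For every ranking, the expected total corruption is therefore at most $\sum_k2\Delta_kT_k\le4\rho S'\le\Gamma$. Thus \ref{C2} holds.

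\emph{What the learner can infer.}
The learner's history consists of its random seed, its choices and its observations. Fix a stage $k$ and write $F=F_{k/2}$. Condition on $F_k$, on the ranks outside $F_k$, and on the history before the stage. Earlier stages treat the members of $F_k$ identically, so the ranking within $F_k$ is still uniform.

The likelihood of any history within the stage, as a function of this ranking, is proportional to $\prod_{i\in F}M_i^{-1}$. Indeed, an observation of an unexposed arm of $F$ contributes the factor $1\pm2\eps_k$ relative to a fair coin, and no other observation depends on the ranking. In particular, given $F$ and the history, the best arm is uniform in $F$.

All scores lie in $[0.75/1.02,\,1.25/0.98]$, so any two differ by a factor of at most two. Let $\PP_t$ denote the posterior before round $t$. Exchanging distinct arms $i,j\in F_k$ gives
\[
\PP_t(i\in F,\ j\notin F)\le2\,\PP_t(j\in F,\ i\notin F).
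\]
Sum over $j\ne i$ and use $|F|=|F_k\setminus F|=k/2$. This gives $\PP_t(i\in F)\le2\PP_t(i\notin F)$. Consequently $\PP(A_t\in F)\le2/3$ in every round of the stage.

\emph{The best arm is rarely exposed.}
Given $F$, each score $M_i$ with $i\in F$ is a martingale. An update multiplies it by a variable with mean $1$ and variance $4\eps_k^2/(1-4\eps_k^2)$. At most one score is updated per round, and it is at most $5/4$ before the update. At the end of the stage, therefore,
\[
\EE\sum_{i\in F}(M_i-1)^2\le7\eps_k^2T_k=7\cdot10^{-4}\,k .
\]
Each exposed arm of $F$ contributes at least $1/16$ to this sum. The best arm is uniform in $F$, so it is exposed during the stage with probability at most $16\cdot7\cdot10^{-4}k/(k/2)<0.03$.

\emph{The regret.}
In each round of stage $k$, the learner's expected loss is at least $1/2-2\eps_k/3$. The best arm's expected loss is at most $1/2-0.97\eps_k$. The difference is at least $\eps_k/4$. Rounds after the last stage contribute nonnegatively. Averaged over rankings, the regret against the best arm is thus at least
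\[
\sum_k\frac{\eps_kT_k}4=\frac1{400}\sum_k\sqrt{kT_k}\ge\frac{\sqrt\rho\,S'}{400}\ge\frac{\sqrt{S\Gamma}}{1200}.
\]
Some fixed ranking attains at least this average.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
If $\Gamma\ge2S$, apply part (a) with budget $\Gamma/2$. The resulting environment satisfies \ref{C1} with slack $\Gamma$, and $\sqrt{S\Gamma}\gtrsim S+\sqrt{S\Gamma}$.

If $\Gamma<2S$, put $a=2401$. Apply part (a) to the gap vector $a\Delta$, whose entries are at most $1/4$, with budget $\Gamma'=S/a$. This budget is the sum of the inverse gaps of $a\Delta$, so $R_T\ge\Gamma'/1200$. Condition~\ref{C2} then gives
\[
a\,\EE\sum_{t\le T}\Delta_{A_t}\le R_T+2\Gamma'\le aR_T .
\]
Hence \ref{C1} holds for $\Delta$ with slack zero, and so also with slack $\Gamma$. Moreover, $R_T\gtrsim S\gtrsim S+\sqrt{S\Gamma}$.
\end{proof}

\subsection{Proofs for i.i.d.\ losses}

Let $P_N(i,j)$ be the probability that $i$ beats $j$ in a match of length $N$. Then $P_N(i,j)+P_N(j,i)=1$. By stochastic ordering of binomial variables, $P_N(i,j)$ is nonincreasing in $\Delta_i$. This and Hoeffding's inequality give
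\begin{equation}\label{eq:match}
P_N(j,i)\le\min\big\{1/2,\ e^{-N(\Delta_j-\Delta_i)^2}\big\}\qquad\text{if }\Delta_j\ge\Delta_i .
\end{equation}
Put $W(\eps)=m(\eps)^{-1}\sum_{i=1}^K(\Delta_i+\eps)^{-2}$, so that $(2\eps)^{-2}\le W(\eps)\le\eps^{-2}+V(\eps)$.

\begin{lemma}[One tournament]\label{lem:tournament}
There is a universal constant $C_0\ge4$ with the following property. If $\eps\in(0,1]$ and $n\ge C_0JW(\eps)$, then the winner of a tournament with budget $n$ has gap at most $2\eps$ with probability at least $0.99$.
\end{lemma}

\begin{proof}
Write $n'=n/J$, $N_s=\lfloor n'/s\rfloor$, $\mathcal G=\{i:\Delta_i\le\eps\}$, $m=|\mathcal G|$ and $\delta_j=\max\{\Delta_j-\eps,0\}$. When $s$ entrants remain, they come from disjoint parts of the bracket and are therefore i.i.d. Their law $\nu_s$ satisfies
\[
\nu_{s/2}(i)=2\nu_s(i)\sum_j\nu_s(j)P_{N_s}(i,j).
\]
By induction, $\nu_s(i)$ is nonincreasing in $\Delta_i$. Writing $g_s=\nu_s(\mathcal G)$, we thus have $\nu_s(j)\le g_s/m$ for $j\notin\mathcal G$. Summing the recursion over $\mathcal G$ gives $g_{s/2}=2g_s(1-\beta_s)$, where
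\[
\beta_s=\frac{g_s}2+\frac1{g_s}\sum_{i\in\mathcal G}\sum_{j\notin\mathcal G}\nu_s(i)\nu_s(j)P_{N_s}(j,i).
\]
By \eqref{eq:match}, $\beta_s\le1/2$ and $\beta_s\le(g_s/m)\sum_{j=1}^Ke^{-N_s\delta_j^2}$. The quantity $y_s=1/(sg_s)$ therefore satisfies
\begin{equation}\label{eq:y}
y_{s/2}=\frac{y_s}{1-\beta_s}\le y_s(1+2\beta_s)\le y_s+\frac{2e}{ms}\sum_{j=1}^Ke^{-n'\delta_j^2/s}.
\end{equation}

Let $\Lambda=10^6$, and let $s_1$ be the largest power of two not exceeding $\min\{s_0,\eps^2n'/\Lambda\}$. For large $C_0$, this minimum is at least one. For $v>0$, the sum of $s^{-1}e^{-v/s}$ over powers of two is at most $4/v$. To see this, bound the summand by $1/s$ for $s\ge v$ and by $s/v^2$ for $s<v$. If $s_1<s_0$, then $s_1>\eps^2n'/(2\Lambda)$, and summing over powers of two gives
\[
\sum_{s>s_1}\frac{e^{-n'\delta_j^2/s}}s\le\min\Big\{\frac1{s_1},\frac4{n'\delta_j^2}\Big\}
\le\frac{2\Lambda}{n'\max\{\eps,\delta_j\}^2}\le\frac{18\Lambda}{n'(\Delta_j+\eps)^2}.
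\]
Also $y_{s_0}=K/(ms_0)\le1/16$. Whether or not $s_1=s_0$, \eqref{eq:y} now gives $y_{s_1}\le1/16+36e\Lambda W(\eps)/n'$. This is at most $1/8$ for large $C_0$. The probability that none of the last $s_1$ entrants lies in $\mathcal G$ is then $(1-g_{s_1})^{s_1}\le e^{-8}$.

For $2\le s\le s_1$, consider the match of a best remaining entrant. By \eqref{eq:match}, the expected increase of the smallest remaining gap in this step is at most
\[
\sup_{x\in[0,1]}x\,e^{1-n'x^2/s}\le\sqrt{es/(2n')}.
\]
These bounds sum to at most $4\sqrt{s_1/n'}\le0.004\eps$. By Markov's inequality, the total increase exceeds $\eps$ with probability at most $0.004$. Finally, $e^{-8}+0.004<0.01$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:incumbent}]
Let $X_k$ be the gap of the tournament winner in epoch $k$, and let $D_k$ be the gap of the incumbent after that epoch. Put $\xi_k=D_k-\min\{D_{k-1},X_k\}\ge0$. By \eqref{eq:match}, $\PP(\xi_k>x)\le e^{-2^kx^2}$, so $(\EE\xi_k^8)^{1/8}\lesssim2^{-k/2}$.

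Let $k_0$ be the least positive integer with $2^{k_0}\ge C_0JW(\eps)$. Then $\eps^{-2}\le2^{k_0}\lesssim JW(\eps)$. For $h\ge0$, set $k=k_0+h$ and $j=k_0+\lceil h/2\rceil$. We have
\[
D_k\le\min_{j\le l\le k}X_l+\sum_{l=j}^k\xi_l .
\]
The tournaments are independent. By Lemma~\ref{lem:tournament}, the minimum exceeds $2\eps$ with probability at most $100^{-h/2}$. By the Minkowski and Markov inequalities, the sum exceeds $\eps$ with probability $\lesssim(2^j\eps^2)^{-4}\le4^{-h}$. Thus $\PP(D_{k_0+h}>3\eps)\lesssim4^{-h}$. Epoch $k+1$ takes at most $3\cdot2^{k+1}$ samples, so the expectation in question is at most
\[
\sum_{k\ge0}3\cdot2^{k+1}\PP(D_k>3\eps)\lesssim2^{k_0}\lesssim(\eps^{-2}+V(\eps))\log K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}(a)]
For $j\in\{1,2\}$, let $R^j$ be the pseudo-regret of the sequence $(I^j_t)_{t\le T}$ and put $G^j=\EE\sum_{t\le T}\Delta_{I^j_t}$. Put $G=\EE\sum_{t\le T}\Delta_{A_t}$. Under \ref{C2}, we have $G^j\le R^j+2\Gamma$ and $G\le R_T+2\Gamma$.

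\emph{The cooled learner.}
Multiplying the losses by $\ind{o_t=2}$ divides expected loss differences by three. Lemma~\ref{lem:ftrl} therefore bounds $R^2/3$. The proof of Theorem~\ref{thm:upper} then gives $R^2\lesssim\sqrt{KT}$ in every environment and $R^2\lesssim S+\sqrt{S\Gamma}$ under \ref{C2}.

\emph{The incumbent.}
Suppose the losses are i.i.d. Let $f(x)$ be the expected total number of rounds with $\Delta_{I^1_t}>x$. The waiting time for each sample of the incumbent procedure has mean three and is independent of its state. Lemma~\ref{lem:incumbent} gives $f(x)\lesssim(x^{-2}+V(x/3))\log K$ for $x\in(0,1]$. The function $f$ is constant on $[0,\Delta_2)$, so \eqref{eq:order} gives
\[
R^1\le\Delta_2f(\Delta_2/2)+\int_{\Delta_2}^1f(x)\,dx\lesssim(1/\Delta_2+\Delta_2H+Q)\log K\lesssim Q\log K .
\]

\emph{The referee.}
Let $w_n$ be the referee's exploitation distribution in the $n$th round of disagreement. Lemma~\ref{lem:ftrl} with two arms gives, for each $j$,
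\begin{equation}\label{eq:referee}
R_T-R^j\le12+1260\,\EE\sum_n\frac{\psi(w_n)}{\sqrt n}.
\end{equation}
The right side is $\lesssim\sqrt T$. Taking $j=2$ proves the adversarial bound.

Now assume \ref{C2}. Two distinct arms cannot both be optimal, so $\Delta_2\ind{A_t\ne I^j_t}\le\Delta_{A_t}+\Delta_{I^j_t}$. Hence $\Delta_2\,\EE\sum_n(1-w_{n,j})\le G+G^j$. For $\theta\in(0,1]$, apply Lemma~\ref{lem:self} pathwise with $\alpha=1260/\theta$, assigning gap $0$ to $j$ and gap $\Delta_2$ to the other proposal. Then \eqref{eq:referee} becomes
\[
R_T\le R^j+12+\frac\theta2(R_T+R^j+4\Gamma)+\frac{34\cdot1260^2}{\theta\Delta_2}.
\]
Thus $R_T\lesssim\max\{R^j,0\}+\theta\Gamma+1/(\theta\Delta_2)$. The choice $j=2$ and $\theta=\sqrt{S/(S+\Gamma)}$ gives $R_T\lesssim S+\sqrt{S\Gamma}$. For i.i.d.\ losses, the choice $j=1$ and $\theta=1$ also gives $R_T\lesssim Q\log K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}(b)]
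Let the learner first relabel the arms uniformly at random. The resulting learner is symmetric, and its regret is the average of the original regrets over all permutations. It suffices to bound its limiting regret $R_\infty$ from below.

Fix a round $t$ and arms $g,b$ with $\Delta_g<\Delta_b$. Let $n_b=\lceil1/(24\Delta_b^2)\rceil$, and let $N_b$ count the explorations of $b$ before round $t$. Consider the process that explores $B_1,\ldots,B_{t-1}$ and then explores $A_t$ for $n_b$ rounds. Stop it as soon as $g$ or $b$ has been selected $n_b$ times, before the loss of that last selection is observed. Let $U_g,U_b\in[0,1]$ be the final selection counts divided by $n_b$.

Let $\PP$ be the law of the stopped process, and let $\PP'$ be its law when the means of $g$ and $b$ are exchanged. For $i\in\{g,b\}$, the number of observed losses of $i$ is at most $\min\{n_bU_i,n_b-1\}\le2(n_b-1)U_i$. Both means lie in $[1/2,3/4]$, so the divergence between the two Bernoulli laws is at most $6\Delta_b^2$ in either direction. The chain rule gives $\KL(\PP\|\PP')\le\frac12\EE(U_g+U_b)$.

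By symmetry, $\EE'U_g=\EE U_b$. The variational formula for relative entropy and the bound $e^u\le1+2u$ on $[0,1]$ give
\[
\EE U_g\le\KL(\PP\|\PP')+\log\EE'e^{U_g}\le\tfrac12\EE(U_g+U_b)+2\EE U_b .
\]
Hence $\EE U_g\le5\EE U_b$. Since $\ind{A_t=g}\le U_g+U_b$ and $U_b\le N_b/n_b+\ind{A_t=b}$, we obtain
\begin{equation}\label{eq:swap}
\PP(A_t=g)\le6\big(\EE N_b/n_b+\PP(A_t=b)\big).
\end{equation}

First take $g=1$ and $b=2$. Then \eqref{eq:swap} gives $\PP(A_t\ne1)\ge1/14$ whenever $t-1\le n_2/12$. Therefore
\begin{equation}\label{eq:one}
R_\infty\ge\Delta_2n_2/168\gtrsim1/\Delta_2 .
\end{equation}
Next fix $\eps\in(0,\Delta_K)$ and put $v(\eps)=\max\{\eps,\Delta_2\}^{-2}$. Multiply \eqref{eq:swap} by $n_b$ and sum over all pairs with $\Delta_g\le\eps<\Delta_b$. For such $b$, we have $\Delta_b^{-2}/24\le n_b\le v(\eps)$. Also $\sum_bN_b\le t$. It follows that
\[
V(\eps)\,\PP(\Delta_{A_t}\le\eps)\le144\big(t+v(\eps)\big).
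\]
Thus $\PP(\Delta_{A_t}>\eps)\ge1/2$ for every $t\le V(\eps)/288-v(\eps)$. Since $\int_0^\infty v(\eps)\,d\eps=2/\Delta_2$,
\[
R_\infty=\int_0^{\Delta_K}\sum_{t\ge1}\PP(\Delta_{A_t}>\eps)\,d\eps
\ge\frac12\int_0^{\Delta_K}\Big(\frac{V(\eps)}{288}-v(\eps)-1\Big)d\eps
\ge\frac Q{576}-\frac2{\Delta_2}.
\]
Combining this with \eqref{eq:one} gives $R_\infty\gtrsim Q$.
\end{proof}

\end{document}
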